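# Limits of the Clusterpath: A Balancing Theorem for Clustering with Continuous Fitted Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The clusterpath assigns each point a fitted value that varies continuously with the data. We prove a limit on every method with this property that returns at most $K$ clusters. Given any data set and any real score on its points, one can reorder the points and move at most $2K-2$ of them, interpolating their scores, so that all clusters have exactly the same mean score. For $n$ points and $2\le k\le K\le n/2$, we then show that the best approximation ratio of such methods against optimal $k$-means is $\Theta(nk^2/(K-k+1))$ in every dimension, and that a weighted clusterpath attains it. For the combinatorial problem that the clusterpath relaxes, the best ratio valid for all budgets is exactly $n(n^2-1)/6$, which identity weights attain on the line.

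## 1. Introduction

Many clustering algorithms can change their output abruptly after a small change in the data. To avoid this, Hocking et al. (2011) introduced the clusterpath, in which clusters arise from exact fusions in the solution of a convex problem. The norm, the weights and the regularization parameter are all left to the user, and one may hope that better choices will close the gap to combinatorial clustering. This article determines how far any continuous choice can go.

Several limits are known for particular penalties. With identity weights, the clusters are convex (Nguyen & Mamitsuka, 2021), nearby balls are not separated (Dunlap & Mourrat, 2024), and the method is related to single linkage (Tan & Witten, 2015). Linkage algorithms are themselves sensitive to a few added points (Ackerman et al., 2013). General restrictions on clustering have been derived from systems of axioms (Kleinberg, 2002; Carlsson & Mémoli, 2010).

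The closest work concerns Lipschitz retractions of sets of $n$ points onto sets of $n-1$ points. Their best constant in the Hausdorff metric grows linearly in $n$ (Akofor & Kovalev, 2021; Kovalev, 2026). Those results bound the speed of a set of centers. We instead constrain which points share a cluster, near every data set, and our main bounds need no Lipschitz constant. To our knowledge, they are the first lower bounds for convex clustering that hold for all continuous penalties and weights at once.

### 1.1. Motivation by the continuity of convex relaxations

For data $X\in\mathbb R^{n\times p}$ with rows $X_i$, Hocking et al. start from the problem

$$H_t(X)=\min\Big\{\|\alpha-X\|_F^2:\ \sum_{i<j}1_{\alpha_i\ne\alpha_j}\le t\Big\}.\tag{1}$$

They relax it to

$$\min_{\alpha\in\mathbb R^{n\times p}}\ \frac12\|\alpha-X\|_F^2+\lambda\sum_{i<j}w_{ij}\|\alpha_i-\alpha_j\|_q.\tag{2}$$

Like Chi & Lange (2015), we allow weights $w_{ij}\ge0$. The solution of (2) is jointly continuous in $(X,w,\lambda)$, because it is unique and locally bounded, and limits of solutions are solutions.

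We keep only this property. A **continuous method** is a continuous map $F:\mathbb R^{n\times p}\to\mathbb R^{n\times p}$. Points $i$ and $j$ share a cluster when $F_i(X)=F_j(X)$. We call $F$ a **$K$-method** if it is continuous and always returns at most $K$ clusters.

Let $E_k(X)$ be the minimum of $\|\alpha-X\|_F^2$ over matrices with at most $k$ distinct rows, which is the optimal $k$-means cost. Write

$$V(X)=E_1(X)=\frac1n\sum_{i<j}\|X_i-X_j\|_2^2.$$

The **ratio** of $F$ against $E_k$ is the least $\rho$ such that $\|F(X)-X\|_F^2\le\rho E_k(X)$ for all $X$, or infinity if there is none. The ratio against $H_t$ is defined in the same way.

### 1.2. The geometry of the obstruction

The matrices with at most 2 distinct rows form a union of subspaces, one for each bipartition. Any two of these meet only in the matrices with equal rows. A 2-method can therefore change its bipartition only by passing through a single cluster.

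Now place half of the points at $-1$ and half at $1$, and slide one point across. The cost $E_2$ stays at most 1 and vanishes at both ends. A method with finite ratio must change its bipartition along the way, so at some moment its error is of order $n$.

A third cluster repairs this example, since it can carry the moving point. The real question is whether spare clusters can be assigned consistently when several points move at once.

Section 2 shows that they cannot. Section 3 derives the optimal approximation ratios and gives clusterpaths that attain them. Section 4 gives a sharp trade-off between the Lipschitz constant and the number of clusters for unperturbed random data on the line.

## 2. Balancing

### 2.1. A fixed point lemma for partitions

The $j$-skeleton of a polytope is the union of its faces of dimension at most $j$, where the polytope counts as one of its own faces. We use two standard facts (Hatcher, 2002).

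- **Extension.** If $1\le d\le j$, a continuous map from the boundary of a $d$-simplex into the $j$-skeleton of a polytope extends over the simplex within that skeleton. This follows from convexity and cellular approximation.
- **Fixed points.** Every continuous self-map of a finite contractible simplicial complex has a fixed point. This follows from the Lefschetz theorem.

For a partition fixed in advance, the next lemma is the familiar vertex argument of discrepancy theory (Beck & Fiala, 1981). The difficulty is that our partition depends on the point being sought. We handle this with a carrier construction (Björner, 1995). Topology was used earlier to bound continuous approximation schemes by DeVore et al. (1989).

**Lemma 1.** *Let $P\subset\{x\in\mathbb R^n:\sum_i x_i=0\}$ be a polytope containing $0$, and let $S$ be its $(K-1)$-skeleton. Let $G:S\to\mathbb R^{n\times p}$ be continuous, with at most $K$ distinct rows at every point. Then some $x\in S$ satisfies*

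$$\sum_{i\in C}x_i=0\quad\text{for every cluster }C\text{ of }G(x).$$

*Proof.* Consider the partitions $\pi$ of $\{1,\dots,n\}$ with $|\pi|\le K$ blocks, and write $\pi'\preceq\pi$ when $\pi'$ refines $\pi$. Define

$$P_\pi=\Big\{x\in P:\ \sum_{i\in C}x_i=0\text{ for all }C\in\pi\Big\},$$

and let $A_\pi$ be the $(K-|\pi|)$-skeleton of $P_\pi$. It is compact, and it is nonempty because $0\in P_\pi$. For the partition with one block, $A_\pi=S$.

We first show that

$$\pi'\preceq\pi\quad\Longrightarrow\quad A_{\pi'}\subseteq A_\pi.\tag{3}$$

The polytope $P_{\pi'}$ is cut out of $P_\pi$ by $c=|\pi'|-|\pi|$ linear equations. Take $x\in A_{\pi'}$, and let $Q$ be the face of $P_\pi$ that contains $x$ in its relative interior. The smallest face of $P_{\pi'}$ containing $x$ is $Q\cap P_{\pi'}$, which has dimension at least $\dim Q-c$. Hence $\dim Q\le K-|\pi'|+c=K-|\pi|$, proving (3).

Let $\Delta$ be the simplicial complex whose vertices are these partitions and whose simplices are the chains under $\preceq$. It is a cone with the one-block partition as apex, so it is contractible.

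Next we construct a continuous map $\psi:\Delta\to S$ that sends each simplex with coarsest vertex $\pi$ into $A_\pi$. Send each vertex $\pi$ to any point of $A_\pi$, and proceed by induction on dimension. A simplex with coarsest vertex $\pi$ has dimension at most $K-|\pi|$, since the numbers of blocks along a chain are distinct. By induction and (3), its boundary is mapped into $A_\pi$. The extension property then defines $\psi$ on its interior.

We also need a map in the opposite direction. For $x\in S$ and $v\ge0$, join $i$ and $j$ when $\|G_i(x)-G_j(x)\|_2\le v$, and let $\pi_v(x)$ be the partition into connected components. Then $\pi_0(x)$ is the partition into clusters of $G(x)$, and $\pi_v(x)$ becomes coarser as $v$ grows. For $\epsilon>0$, put

$$\phi_\epsilon(x)=\frac1\epsilon\int_0^\epsilon[\pi_v(x)]\,dv\ \in\Delta,$$

where $[\pi]$ denotes the vertex $\pi$. If all pairwise distances change by at most $\delta$, the integrand changes only on a set of measure at most $\binom n2\delta$. Thus $\phi_\epsilon$ is continuous.

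Let $y$ be a fixed point of $\phi_\epsilon\circ\psi$, and put $x_\epsilon=\psi(y)$. The point $y=\phi_\epsilon(x_\epsilon)$ lies in a simplex with coarsest vertex $\pi_\epsilon(x_\epsilon)$, so

$$x_\epsilon\in A_{\pi_\epsilon(x_\epsilon)}.$$

Choose a sequence $\epsilon\to0$ along which $x_\epsilon$ converges to some $x\in S$. Rows that differ in $G(x)$ are eventually more than $\epsilon$ apart in $G(x_\epsilon)$, so eventually $\pi_\epsilon(x_\epsilon)\preceq\pi_0(x)$. By (3), $x_\epsilon$ then lies in the closed set $A_{\pi_0(x)}$. Therefore $x\in A_{\pi_0(x)}\subseteq P_{\pi_0(x)}$. □

### 2.2. Moving $2K-2$ points balances every cluster

Fix data $Y\in\mathbb R^{n\times p}$ and give each point a real score, such as a coordinate or the indicator of a true class. Number the points so that the scores satisfy $h_1\le\dots\le h_n$, and let $\bar h$ be their mean. Extend $j\mapsto Y_j$ and $j\mapsto h_j$ by linear interpolation to functions $Y(\cdot)$ and $h(\cdot)$ on $[1,n]$.

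Let $U_K$ be the set of $u\in[1,n]^n$ for which there are a permutation $\sigma$ and a division of $\{1,\dots,n\}$ into intervals $I_1,I_2,\dots$ such that

$$\sum_a(|I_a|-1)\le K-1,\qquad u_i\in[\min I_a,\max I_a]\ \text{ whenever }\sigma(i)\in I_a.\tag{4}$$

This set is compact. For $u\in U_K$, let $X(u)$ be the data set with rows $Y(u_i)$ and scores $h(u_i)$.

The intervals that are not singletons contain at most $2K-2$ indices in total. So $X(u)$ is a reordering of $Y$ in which at most $2K-2$ points have moved, all within the convex hull of $Y$.

**Theorem 1.** *Let $F$ be a continuous method that returns at most $K$ clusters on $X(u)$ for every $u\in U_K$. Then there is a $u\in U_K$ such that*

$$\frac1{|C|}\sum_{i\in C}h(u_i)=\bar h\quad\text{for every cluster }C\text{ of }F(X(u)).\tag{5}$$

*If $F$ commutes with permutations of the rows, we may take $\sigma$ to be the identity.*

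*Proof.* First suppose that the scores are distinct, and center them so that $\bar h=0$. Let $P$ be the permutohedron, the convex hull of all reorderings of $(h_1,\dots,h_n)$. It contains $0$.

Each face of $P$ is specified by a permutation $\sigma$ and a division into intervals $I_a$. Its vertices are the reorderings that assign the scores indexed by $I_a$ to the positions $\sigma^{-1}(I_a)$, and its dimension is $\sum_a(|I_a|-1)$ (Postnikov, 2009). Hence $u_i=h^{-1}(x_i)$ defines a continuous map from the $(K-1)$-skeleton of $P$ into $U_K$. Lemma 1 applied to $G(x)=F(X(u))$ gives (5).

If there are ties, apply this to the scores $h_j+\eta j$ with $\eta>0$. Neither $U_K$ nor the map $u\mapsto X(u)$ depends on $\eta$. Take a sequence $\eta\to0$ along which the solutions converge to some $u\in U_K$ and all give the same partition. Each block of that partition satisfies (5) in the limit. By continuity, each cluster of $F(X(u))$ is a union of these blocks, so it satisfies (5) too.

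The last assertion follows by reordering the rows. □

Two choices of score are of particular interest.

- **A coordinate.** For $p=1$ and $h=Y$, all clusters have the same mean, so the partition explains none of the variance. Each moved point travels at most $K-1$ times the largest gap between consecutive data points.
- **A class.** For a score with two values, only the interval containing the boundary between the classes produces intermediate scores. At most $K$ points are therefore of mixed class. Counting these fractionally, every cluster contains the two classes in exactly the same proportions as the original data.

The number of moved points cannot be reduced by much. Section 3.2 with $k=K$ gives a $K$-method that returns $X$ whenever $X$ has at most $K$ distinct rows. On data with two distinct rows, at least $K-1$ points must move before that method mixes the two classes.

## 3. Approximation

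### 3.1. Extra clusters help only linearly

Put $D=K-k+1$. We first check that the data supplied by Theorem 1 can be easy to cluster.

**Lemma 2.** *Let $2\le k\le K\le n$, and let $x\in[-1,1]^n$ have at most $K$ entries outside $\{-1,1\}$. Then $E_k(x)\le64D/k^2$.*

*Proof.* Mark exactly $K$ entries, including all those outside $\{-1,1\}$.

If $k<6D$, use $k$ equally spaced centers from $-1$ to $1$. Since $K<7D$, the cost is at most $K/(k-1)^2\le28D/k^2$.

If $k\ge6D$, sort the marked entries and form $\lfloor K/2\rfloor$ disjoint consecutive pairs. Their lengths sum to at most 2, and

$$\lfloor K/2\rfloor-D\ge(k-D-2)/2\ge k/4.$$

So there are at least $D+1$ pairs, and the $D+1$ shortest have length at most $8/k$. Replace each of these pairs by its midpoint. At most $K+2-(D+1)=k$ distinct values remain, and the cost is at most $32(D+1)/k^2\le64D/k^2$. □

**Theorem 2.** *Let $2\le k\le K\le n/2$ and $p\ge1$. Every $K$-method has ratio at least*

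$$\frac{nk^2}{192\,(K-k+1)}$$

*against $E_k$. This remains true if its fitted values are afterwards replaced by the cluster means.*

*Proof.* Place $\lfloor n/2\rfloor$ points at $-1$ on the first axis and the others at $1$, and use this coordinate as the score. Then $|\bar h|\le1/n$.

Theorem 1 gives data $X$ on the segment $[-1,1]$, with at most $K$ points away from its ends, for which every cluster has mean $\bar h$. Any matrix that is constant on these clusters has squared error at least

$$V(X)\ge n-K-n\bar h^2\ge n/2-1/n\ge n/3.$$

By Lemma 2, $E_k(X)\le64D/k^2$. □

Thus a continuous method needs a number of clusters proportional to $n$ to approximate even 2-means within a constant factor. Without continuity, a constant factor is attainable in polynomial time with $K=k$ (Kanungo et al., 2004).

### 3.2. A weighted $\ell_2$ clusterpath matches the bound

For $q=2$, the solution of (2) satisfies

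$$X_i-\alpha_i=\lambda\sum_{j\ne i}w_{ij}\beta_{ij},\tag{6}$$

where $\beta_{ij}=-\beta_{ji}$ is a subgradient of $\|\cdot\|_2$ at $\alpha_i-\alpha_j$. The next lemma uses the weights to force some fusions while controlling the error. We write $X_B$ for the rows indexed by $B$.

**Lemma 3.** *Let $d_{ij}=d_{ji}\ge\|X_i-X_j\|_2$, $s\ge0$ and $0<\eta\le1$. Solve (2) with*

$$q=2,\qquad w_{ij}=\max\{(1+\eta)s-d_{ij},\,0\},\qquad\lambda=2n^2/\eta.$$

*Then $\alpha_i=\alpha_j$ whenever $d_{ij}\le s$. Moreover, $\|\alpha-X\|_F^2\le\sum_BV(X_B)$, where $B$ ranges over the components of the graph of positive weights.*

*Proof.* If $s=0$ then $\alpha=X$ and both claims hold, so assume $s>0$. The problem separates over the components. Comparing with the constant fit on $B$ gives $\|\alpha_B-X_B\|_F^2\le V(X_B)$, which proves the second claim. Each $X_B$ has diameter at most $2ns$, so $V(X_B)\le2n^3s^2$.

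Suppose that $d_{ij}\le s$ and $\alpha_i\ne\alpha_j$. Let $B$ be the component containing $i$ and $j$, and put

$$v=\frac{\alpha_i-\alpha_j}{\|\alpha_i-\alpha_j\|_2},\qquad T=\{l\in B:\langle v,\alpha_l\rangle\ge\langle v,\alpha_i\rangle\}.$$

Sum (6) over $T$ and take the inner product with $v$. Pairs inside $T$ cancel, pairs leaving $T$ contribute nonnegative terms, and the pair $(i,j)$ contributes $\lambda w_{ij}\ge2n^2s$. Hence

$$2n^2s\le\sum_{l\in T}\langle v,X_l-\alpha_l\rangle\le\sqrt{nV(X_B)}\le\sqrt2\,n^2s,$$

which is a contradiction. □

We apply this to the dissimilarity of robust single linkage (Chaudhuri & Dasgupta, 2010; Campello et al., 2013). Let $m=\lceil D/(2k)\rceil$. Let $c_i$ be the distance from $X_i$ to its $m$-th nearest data point, counting $X_i$ itself, and put

$$d_{ij}=\max\{\|X_i-X_j\|_2,\ c_i,\ c_j\}.$$

Let $s(X)$ be the least $s\ge0$ for which the graph $\{d_{ij}\le s\}$ has at most $K$ components. It is a finite minimum of maxima of continuous functions, so it is continuous. Kovalev (2026) uses the ordinary single linkage threshold in a similar role.

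**Theorem 3.** *Let $2\le k\le K<n$ and $p\ge1$. With these choices and $\eta=1$, the clusterpath solution of Lemma 3 is a $K$-method with ratio at most*

$$\frac{1024\,nk^2}{K-k+1}$$

*against $E_k$.*

*Proof.* The weights are continuous in $X$, and Lemma 3 gives at most $K$ clusters. It remains to bound the error.

Fix an optimal $k$-means solution and put $r=\sqrt{2E_k(X)/D}$. Call a point *near* if it is within distance $r$ of its center, and *far* otherwise. Fewer than $D/2$ points are far.

Consider the graph $\{d_{ij}\le2r\}$. If an optimal cluster has at least $m$ near points, they all lie in one component. Otherwise they meet fewer than $m$ components. The number of components is therefore less than $km+D/2<k+D=K+1$, which shows that $s(X)\le2r$. If $r=0$, then $\alpha=X$ and we are done.

Now let $r>0$, and let $B$ be a component of the positive-weight graph with at least two points. Its edges have length less than $4r$, and its points have $c_i<4r$. Let $\Lambda$ be the diameter of $X_B$, and follow a path in $B$ between two points at distance $\Lambda$. For each integer $0\le l\le\Lambda/(16r)$, the path contains a point whose distance from the start lies in $[16rl,16rl+4r)$. This gives $N>\Lambda/(16r)$ points at mutual distances greater than $12r$.

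The balls of radius $4r$ about these points are more than $4r$ apart, and each contains at least $m$ data points. The near points of one optimal cluster meet at most one ball, so at most $k$ balls contain a near point. Fewer than $D/(2m)\le k$ balls contain only far points. Thus $N<2k$ and $\Lambda<32kr$.

It follows that $V(X_B)\le|B|\Lambda^2/2\le512|B|k^2r^2$. Summing over $B$ and applying Lemma 3 proves the bound. □

### 3.3. Identity weights give a minimax relaxation on the line

For problem (1) we can find the exact constant. Let $t$ be an integer with $0\le t<\binom n2$. Call a method *feasible* if its output always satisfies the constraint in (1).

Let $s_t(X)$ be the least $s\ge0$ for which at most $t$ pairs lie in different components of the graph $\{\|X_i-X_j\|_2\le s\}$. As above, $s_t$ is continuous.

**Theorem 4.** *Let $n\ge2$ and $\rho_n=n(n^2-1)/6$. The following bounds hold for ratios against $H_t$.*

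*(a) For $t=\binom n2-1$ and every $p$, every feasible continuous method has ratio at least $\rho_n$.*

*(b) For every $t$, the $\ell_2$ clusterpath with $w_{ij}=1$ and $\lambda=s_t(X)/2$ is feasible. Its ratio is at most $\rho_n$ if $p=1$, and at most $n^2(n-1)/4<\frac32\rho_n$ for every $p$.*

*(c) For every $t$ and $p$, the clusterpath of Lemma 3 with $d_{ij}=\|X_i-X_j\|_2$ and $s=s_t(X)$ is feasible and has ratio at most $(1+\eta)^2\rho_n$.*

*Proof.* (a) Feasibility means returning at most $n-1$ clusters. Apply Theorem 1 with $K=n-1$ to the points $1,\dots,n$ on the first axis, with scores $h_j=j$. Condition (4) leaves at least two intervals, so the resulting data $X$ have $V(X)>0$. All cluster means agree, so the error is at least $V(X)$.

If $\delta$ is the smallest distance between two of the points, then $H_t(X)=\delta^2/2$ and

$$V(X)\ge\frac{\delta^2}{n}\sum_{i<j}(j-i)^2=\frac{n(n^2-1)}{12}\,\delta^2=\rho_nH_t(X).$$

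(b) Let $s'$ be the largest distance between two points in the same cluster of an optimal solution of (1). Thresholding at $s'$ gives a partition at least as coarse, so $s_t(X)\le s'$. Those two points alone contribute at least $s'^2/2$ to the cost. Hence

$$H_t(X)\ge s_t(X)^2/2.\tag{7}$$

Suppose that $\alpha_i\ne\alpha_j$, and let $v=\beta_{ij}$. Monotonicity of subgradients gives $\langle v,\beta_{il}-\beta_{jl}\rangle\ge0$ for $l\ne i,j$. Subtracting the equations (6) for $i$ and $j$ therefore gives

$$\langle v,X_i-X_j\rangle\ge\|\alpha_i-\alpha_j\|_2+2\lambda>s_t(X).$$

So all pairs within distance $s_t(X)$ are fused, and the method is feasible.

To bound the error, square (6) and sum over $i$:

$$\|\alpha-X\|_F^2=\lambda^2\Big(\sum_{i\ne j}\|\beta_{ij}\|_2^2+\sum_{i<j<l}g(\beta_{ij},\beta_{jl},\beta_{li})\Big),$$

where $g(a,b,c)=-2(\langle a,b\rangle+\langle b,c\rangle+\langle c,a\rangle)$. For vectors in the unit ball,

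$$g=\|a\|_2^2+\|b\|_2^2+\|c\|_2^2-\|a+b+c\|_2^2\le3.$$

If $p=1$, then $g$ is affine in each variable, and checking the vertices of $[-1,1]^3$ gives $g\le2$. The error is thus at most $\lambda^2n^2(n-1)/2$ in general, and at most $\lambda^2n(n^2-1)/3$ if $p=1$. By (7), $\lambda^2\le H_t(X)/2$, which gives both ratios.

(c) Feasibility follows from Lemma 3. Let $B$ be a component with $b$ points. It has a spanning tree with edges of length at most $\ell=(1+\eta)s_t(X)$. The sorted distances from a leaf to the other points are at most $\ell,2\ell,\dots,(b-1)\ell$. Removing leaves one at a time gives

$$V(X_B)\le\frac{\ell^2}{b}\sum_{1\le i<j\le b}(j-i)^2=\frac{b(b^2-1)}{12}\,\ell^2.$$

The sum over components is at most $\ell^2n(n^2-1)/12$, and (7) completes the proof. □

On the line, then, no other penalty or continuous weighting scheme improves the worst-case ratio of the original clusterpath, taken over all budgets $t$.

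### 3.4. Choosing $\lambda$ discontinuously does not help

In practice one computes the whole path and then selects a point on it, and this selection need not be continuous. The lower bounds still apply if the path has no splits on the line. Chiquet et al. (2017, Theorems 1 and 2) prove that this holds for identity weights and for weights given by a positive decreasing function of distance. These cases include the Gaussian weights of Hocking et al.

**Corollary 1.** *Suppose that the weights $w_{ij}(X)$ are positive and continuous, and that the clusterpath has no splits for data on the first axis. Then the ratio bounds of Theorems 2 and 4(a) hold for its fitted values under every rule for selecting $\lambda$ that meets the corresponding cluster constraint.*

*Proof.* For data on the first axis the path stays on that axis, so we may take $p=1$. Suppose that a rule has finite ratio $\rho$ against $E$, where $E$ is $E_k$ or $H_t$. Both functions are continuous.

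Along the path, the squared error is continuous and nondecreasing from $0$ to $V(X)$. By (6), all points are fused once $\lambda\ge\max_{i<j}|X_i-X_j|/(nw_{ij})$, and this quantity is locally bounded in $X$. Two points of the path with the same error coincide: the one with the smaller penalty is optimal at both parameters, and the optimum is unique.

Let $G(X)$ be the point of the path with squared error $\min\{\rho E(X),V(X)\}$. If $X^\nu\to X$, the corresponding parameters can be chosen bounded, and every limit of them yields $G(X)$. So $G$ is continuous.

The point $G(X)$ comes no earlier on the path than the selected point. Since there are no splits, it meets the same constraint. Its ratio is at most $\rho$, and the lower bounds apply to $G$. □

## 4. Results for random data

Theorem 1 moves points adversarially. A method might be accurate on most samples by varying very quickly near the exceptional ones. On the line we can determine exactly how quickly it must vary.

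Let $\xi$ have finite variance and a positive continuous density $f$ on $\mathbb R$. Let $X_1,\dots,X_n$ be independent copies of $\xi$. For $b\ge0$, define

$$R(b)=\inf\big\{\mathbb E(\varphi(\xi)-\xi)^2:\ \varphi\text{ Lipschitz},\ \mathbb E|\varphi'(\xi)|\le b\big\}.$$

The proof below bounds the Jacobian by the number of clusters, an idea familiar from degrees of freedom calculations (Tan & Witten, 2015).

**Theorem 5.** *(a) If $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz in the Euclidean norm and its expected number of clusters is at most $K$, then*

$$\frac1n\,\mathbb E\|F(X)-X\|_2^2\ge R(LK/n).$$

*(b) If $L,K\to\infty$ with $LK/n\to b\in(0,\infty)$, there are such maps for which the left side is at most $R(b)+o(1)$.*

*(c) As $b\to0$, $R(b)\to\operatorname{Var}\xi$.*

*Proof.* (a) The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Applying this to each $F_i-F_j$, we see that almost everywhere the Jacobian $J$ of $F$ has equal rows within each cluster. Its rank is then at most the number of clusters, and its singular values are at most $L$. Since $\sum_i|J_{ii}|$ is at most the sum of the singular values, $\mathbb E\sum_i|J_{ii}|\le LK$.

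Define the Lipschitz function

$$\varphi(x)=\frac1n\sum_i\mathbb E\,F_i(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_n).$$

Fubini's theorem gives $\mathbb E|\varphi'(\xi)|\le LK/n$. Jensen's inequality gives $\mathbb E(\varphi(\xi)-\xi)^2\le\frac1n\mathbb E\|F(X)-X\|_2^2$.

(b) Fix $\epsilon>0$. Take a nearly optimal $\varphi$, scale it down slightly, and make it constant beyond each end of a large interval. This gives $\mathbb E|\varphi'(\xi)|<b$ and mean squared error less than $R(b)+\epsilon$.

Sample $\varphi$ on a fine grid to obtain a step function with finitely many jumps $a_j$, at points $x_j$. Since $f$ is uniformly continuous on the interval, a fine enough grid gives $\sum_jf(x_j)|a_j|<b$ and keeps the error below $R(b)+\epsilon$.

Replace each jump by a ramp of slope $\pm L$, and apply the resulting function to each $X_i$. For large $L$ the ramps are disjoint, so this map is $L$-Lipschitz. Its error tends to that of the step function. Each flat piece, and each data point on a ramp, contributes at most one cluster. The expected number of clusters is therefore at most

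$$O(1)+\frac nL\Big(\sum_jf(x_j)|a_j|+o(1)\Big),$$

which is eventually less than $K$. Now let $\epsilon\to0$.

(c) Constant functions give $R(b)\le\operatorname{Var}\xi$. On $[-A,A]$, an admissible $\varphi$ varies by at most $b/\min_{[-A,A]}f$. Hence

$$\liminf_{b\to0}R(b)\ge\min_c\mathbb E\big[(\xi-c)^2\,1_{|\xi|\le A}\big],$$

and the right side tends to $\operatorname{Var}\xi$ as $A\to\infty$. □

When the weights and $\lambda$ do not depend on the data, (2) defines a proximal operator, so $L=1$. Its fitted values can then explain a fixed share of the variance only with $\Omega(n)$ clusters in expectation. This holds even for a fixed mixture of two well-separated Gaussians.

## 5. Conclusions

We showed that continuous fitted values and a bound on the number of clusters force a form of chaining near every data set. For $2\le k\le K\le n/2$, the resulting cost against $k$-means is $\Theta(nk^2/(K-k+1))$. A weighted clusterpath attains this order, and on the line identity weights attain the exact minimax constant for problem (1). In these worst-case senses, convex fusion penalties are as good as any continuous method.

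The bounds do not apply to methods with discontinuous weights, such as nearest-neighbor graphs, or to methods that reassign points in a final rounding step. Two questions remain open here. Theorem 1 balances one score at a time, and we do not know how many points must move to balance all coordinates of an arbitrary data set. We have also not determined the optimal ratio against $E_k$ for general $k$ when $K>n/2$.
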